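\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EB}{\mathrm{EB}}
\DeclareMathOperator{\Har}{Har}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Analysis of Minimax Off-Policy Evaluation:\\
One Game, Elementary Localization and First-Order Efficiency}
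\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of \citet{U21}: under realizability and completeness, stabilized minimax estimators of $w$- and $q$-functions converge at the rate of the empirical critical radius, and with a recovery condition the resulting doubly robust estimator is first-order efficient in finite samples. Earlier proofs import localized concentration theorems built on Talagrand's inequality, symmetrization and contraction. We replace these tools by one inequality about a single observation, extended to $n$ observations by induction. The final bound has one remainder term in place of three. We also correct the constants in the original statement, which can fail as printed.
\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), we observe transitions of a Markov decision process (MDP) under a behavior policy $\pi^{\mathrm b}$ and ask for the value
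\[
J=(1-\gamma)\,\E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\Big]
\]
of another policy $\pi$. The doubly robust estimator of $J$ \citep{KU19} needs estimates of two functions, the $q$-function $q_\pi$ and the occupancy ratio $w_\pi$. Each can be learned through a game against a critic who pays a quadratic penalty, called a stabilizer.

\citet[Theorem 7.1]{U21} showed that this procedure has error at most $\sqrt{2\,\EB\log(1/\delta)/n}$ plus explicit higher-order terms, where $\EB$ is the semiparametric efficiency bound. Most of the work lies in their Theorems 6.1 and 6.2, which give fast rates for the two games. Those theorems, and their later refinements, rest on a substantial part of empirical process theory. This leads to our question.

\begin{quote}\itshape
Can the fast rates and the efficient bound be derived from elementary inequalities, for the same estimators, general function classes and data-dependent critical radii?
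\end{quote}

We show that they can. Table~\ref{tab:compare} compares the two arguments, and the paper proceeds as follows.
\begin{itemize}
\item (Section~\ref{sec:game}) We write the two estimators as instances of one game.
\item (Section~\ref{sec:fast}) We obtain the fast rate for this game. The only probabilistic input is Lemma~\ref{lem:compare}, which follows from $e^x\le1+x+x^2$ for $x\le1$ and the concavity of the harmonic mean.
\item (Section~\ref{sec:eff}) We deduce first-order efficiency from Bernstein's inequality and compare the constants with the printed ones.
\end{itemize}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:summary} concludes. Appendix~\ref{app:examples} contains two counterexamples, and Appendix~\ref{app:proofs} contains the proofs.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{3.7cm}p{6.2cm}p{3.9cm}}\toprule
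 & \citet{U21} & This paper\\\midrule
Games analyzed & Two & One\\
Uniform deviation bounds & Two quoted theorems, resting on Talagrand's inequality, symmetrization, contraction and peeling & One lemma, proved here\\
Empirical critical radius & Needs a comparison with the population radius & Enters directly\\
Critic used in the proof & Residual divided by its norm, with a case split & Fixed multiple of the residual\\
Remainder terms for $J$ & Three & One\\\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

\textbf{Expectations.} For a function of one observation $z=(s,a,r,s')$, $\E$ and $\E_n$ are the population and sample means. The associated norms are $\|\cdot\|_2$ and $\|\cdot\|_{2,n}$, and $\langle f,g\rangle=\E[fg]$. We write $f(s,\pi)=\E_{a\sim\pi(\cdot|s)}f(s,a)$. The variables $\epsilon,\epsilon_1,\epsilon_2,\dots$ are independent fair signs, and $\bE$ averages over both the data and the signs. The relation $\lesssim$ and the letter $c$ involve only universal constants.

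\textbf{Function classes.} A class is star-shaped if it is closed under multiplication by every $t\in[0,1]$. For symmetric classes this is equivalent to being star-shaped about some point, because the set of centers is convex and symmetric. We make the usual measurability conventions: each class has a countable subclass that is sequentially dense for pointwise convergence, and estimators, radii and suprema are measurable.

\textbf{Critical radii.} Put $b(\cG)=1\vee\sup_{g\in\cG}\|g\|_\infty$. A critical radius of $\cG$ is a number $\eta>0$, which may depend on the sample, such that
\[
\cR_n(\eta;\cG):=\E_\epsilon\sup_{g\in\cG:\,\|g\|_{2,n}\le\eta}\frac1n\sum_{i=1}^n\epsilon_ig(z_i)\le\frac{\eta^2}{b(\cG)} .
\]
If $\cG$ is star-shaped, then $\cR_n(\eta;\cG)/\eta$ is nonincreasing. An upper bound on a critical radius is then itself a critical radius.

\section{Problem Setup}\label{sec:setup}

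The MDP has discount factor $\gamma\in[0,1)$, known initial distribution $d_0$, and rewards with $|r|\le R_{\max}$. The observations $z_1,\dots,z_n$ are i.i.d., with $s\sim P_S$, $a\sim\pi^{\mathrm b}(\cdot|s)$, and $(r,s')$ drawn from the MDP given $(s,a)$. Let $P_{S,A}$ and $P_{S'}$ be the densities of $(s,a)$ and $s'$, and let $d_{\pi,t}$ be the density of $(s_t,a_t)$ when $\pi$ is run from $d_0$. The two functions to be learned are
\[
q_\pi(s,a)=\E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,s_0=s,a_0=a\Big],\qquad
w_\pi=\frac{(1-\gamma)\sum_{t\ge0}\gamma^td_{\pi,t}}{P_{S,A}} .
\]
With $\nu(f)=(1-\gamma)\E_{s_0\sim d_0}f(s_0,\pi)$, we have $J=\nu(q_\pi)$. The following condition is in force everywhere.

\begin{assumption}[Concentrability]\label{asm}
$\pi/\pi^{\mathrm b}\le C_\eta$, $P_{S'}/P_S\le C_m$, and $w_\pi$ is bounded.
\end{assumption}

Define
\[
\cJ f=\gamma f(s',\pi)-f(s,a),\qquad \cT_\gamma f=\E[\cJ f\mid s,a],\qquad K=1+\gamma\sqrt{C_mC_\eta},
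\]
and let $\cT'_\gamma$ be the adjoint of $\cT_\gamma$ on $L^2(P_{S,A})$. The forward and backward Bellman operators are given by
\[
\cB q-q=\cT_\gamma q+\E[r\mid s,a],\qquad
\cB'w-w=\cT'_\gamma w+(1-\gamma)\frac{d_0(s)\pi(a|s)}{P_{S,A}(s,a)} .
\]
We need three standard facts about these objects.

\begin{lemma}\label{lem:mdp}\
\begin{enumerate}
\item[(i)] $\|\cT_\gamma f\|_2\le\|\cJ f\|_2\le K\|f\|_2$ and $\|\cT'_\gamma f\|_2\le K\|f\|_2$.
\item[(ii)] $\E[r+\cJ q_\pi\mid s,a]=0$, and $\nu(f)=-\E[w_\pi\cJ f]$ for bounded $f$.
\item[(iii)] $\cB q-q=\cT_\gamma(q-q_\pi)$ and $\cB'w-w=\cT'_\gamma(w-w_\pi)$.
\end{enumerate}
\end{lemma}

\section{Minimax Estimators as a Single Game}\label{sec:game}

Let $\W_1,\W_2,\Q_1,\Q_2$ be symmetric classes of functions of $(s,a)$, uniformly bounded by $C_{\W_1}$, $C_{\W_2}$, $C_{\Q_1}$, $C_{\Q_2}$. For $\lambda,\lambda'>0$, the estimators of \citet{U21} are
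\begin{align*}
\hat w&\in\argmin_{w\in\W_1}\ \sup_{q\in\Q_1}\ \E_n[w\,\cJ q]+\nu(q)-\lambda\|\cJ q\|_{2,n}^2,\\
\hat q&\in\argmin_{q\in\Q_2}\ \sup_{w\in\W_2}\ \E_n[w\,(r+\cJ q)]-\lambda'\|w\|_{2,n}^2 .
\end{align*}
Their realizability and completeness conditions are, for some $C_\xi,C'_\xi>0$,
\begin{itemize}
\item[(W)] $w_\pi\in\W_1$, $\ C_\xi(\cB'-I)\W_1\subset\Q_1$, and $\Q_1$ is star-shaped;
\item[(Q)] $q_\pi\in\Q_2$, $\ C'_\xi(\cB-I)\Q_2\subset\W_2$, and $\W_2$ is star-shaped.
\end{itemize}
We treat the two estimators together through the following dictionary.
\begin{center}
\begin{tabular}{lll}\toprule
 & $w$-game & $q$-game\\\midrule
Error $h\in\cH$ & $w-w_\pi,\ w\in\W_1$ & $\cJ(q-q_\pi),\ q\in\Q_2$\\
Critic $u\in\cU$ & $\cJ q,\ q\in\Q_1$ & $w\in\W_2$\\
Multiplier $\zeta$ & $w_\pi$ & $r+\cJ q_\pi$\\
Residual $e_h$ & $\cB'w-w$ & $\cB q-q$\\
Witness $u_h$ & $\cJ e_h$ & $e_h$\\
Constants $(\lambda,C_\xi,B,\kappa)$ & $(\lambda,C_\xi,2C_{\W_1},K)$ & $(\lambda',C'_\xi,R_{\max}+4C_{\Q_2},1)$\\\bottomrule
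\end{tabular}
\end{center}
By Lemma~\ref{lem:mdp}(ii), in either column the error $\hat h$ of the estimator minimizes $\sup_{u\in\cU}L_n(h,u)$ over $\cH$, where
\begin{equation}\label{eq:game}
L_n(h,u)=(\E_n-\E)[\zeta u]+\E_n[hu]-\lambda\E_n[u^2].
\end{equation}
Condition (W) or (Q) implies that $0\in\cH$, that $|h|,|\zeta|\le B$, and that $\cU$ and $\cH\cU=\{hu:h\in\cH,u\in\cU\}$ are star-shaped. Moreover,
\begin{equation}\label{eq:witness}
\E[hu_h]=\|e_h\|_2^2,\qquad \|u_h\|_2\le\kappa\|e_h\|_2,\qquad tu_h\in\cU\quad(0\le t\le C_\xi).
\end{equation}
The identity follows from Lemma~\ref{lem:mdp}(iii): in the $w$-game $\E[h\cJ e_h]=\langle\cT'_\gamma h,e_h\rangle$ and $\cT'_\gamma h=e_h$, while in the $q$-game $\E[h\mid s,a]=e_h$. The inequality is Lemma~\ref{lem:mdp}(i), and the inclusion is completeness together with star-shapedness.

\section{Finite Sample Analysis of the Stabilized Game}\label{sec:fast}

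\subsection{Fast Rates for Both Estimators}

Let $\eta'_{w,n}$ bound critical radii of $\cU$ and $\cH\cU$ in the $w$-game, and let $\eta'_{q,n}$ do so in the $q$-game. These four classes are $\cG_{w1},\cG_{w2},\W_2,\cG_q$ of \citet{U21}. Set
\begin{align*}
\eta_{w,n}(\delta)&=\eta'_{w,n}+b(\cJ\Q_1)\sqrt{\log(6/\delta)/n},\qquad
\eta_{q,n}(\delta)=\eta'_{q,n}+b(\W_2)\sqrt{\log(6/\delta)/n},\\
C^*_w&=K(1+\lambda+C_{\W_1})+C_{\W_1}^2/\lambda+1/C_\xi,\\
C^*_q&=1+\lambda'+R_{\max}+C_{\Q_2}+(R_{\max}+C_{\Q_2})^2/\lambda'+1/C'_\xi .
\end{align*}

\begin{theorem}[Fast rates]\label{thm:fast}
Let $\delta\in(0,1)$. Under (W) and (Q), respectively, each of the following holds with probability at least $1-\delta$:
\[
\|\cB'\hat w-\hat w\|_2\lesssim C^*_w\,\eta_{w,n}(\delta),\qquad
\|\cB\hat q-\hat q\|_2\lesssim C^*_q\,\eta_{q,n}(\delta).
\]
\end{theorem}

The proof shows that $L_n(h,u)$ differs from its mean by at most $\lambda\|u\|_2^2$ plus a multiple of the squared radius. It then tests $\hat h$ against one fixed multiple of its witness.

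\subsection{Localization, One Observation at a Time}

Call a family of functions $(\psi_g)_{g\in\cG}$ \emph{nonexpansive} if $|\psi_g|\le|g|$ and $|\psi_g-\psi_f|\le|g-f|$ pointwise for all $f,g\in\cG$. The next lemma is the main new ingredient.

\begin{lemma}[Comparison]\label{lem:compare}
Suppose that $|g|\le2^{-8}$ for all $g\in\cG$ and that $(\psi_g)$ is nonexpansive. Put
\[
X_g(z)=\tfrac1{32}\big(\psi_g(z)-\E\psi_g\big)-4\|g\|_2^2,\qquad Y_g(z,\epsilon)=\epsilon g(z)-g(z)^2 .
\]
Then
\[
\bE\exp\Big(\sup_{g\in\cG}\sum_{i=1}^nX_g(z_i)\Big)\cdot
\bE\exp\Big(-\sup_{g\in\cG}\sum_{i=1}^nY_g(z_i,\epsilon_i)\Big)\le1 .
\]
\end{lemma}

The minus sign in the second factor has two uses. First, it is enough to bound the Rademacher supremum for half of the sign patterns, which Markov's inequality does. Second, Cauchy--Schwarz puts the two factors on the same sample, so no population radius is needed. This yields the deviation bound we use.

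\begin{lemma}[Localization]\label{lem:local}
Let $\cG$ be star-shaped with critical radius $\eta$, let $b=b(\cG)$, and let $(\psi_g)$ be nonexpansive. For fixed $\theta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|(\E_n-\E)\psi_g|\le\theta\|g\|_2^2+2^{14}\Big(\frac1\theta+b\Big)\Big(\frac{\eta^2}{b^2}+\frac{\log(3/\delta)}n\Big)\qquad\text{for all }g\in\cG .
\]
\end{lemma}

\section{First-Order Efficiency Under Realizability and Completeness}\label{sec:eff}

Divide the sample into halves $\cD_0,\cD_1$ of size $n/2$, and compute $\hat w_j,\hat q_j$ from $\cD_j$. The cross-fitted estimator and the efficiency bound are
\[
\tilde J=\frac1n\sum_{j=0,1}\ \sum_{i\in\cD_j}\phi(z_i;\hat w_{1-j},\hat q_{1-j}),\qquad
\EB=\E[w_\pi^2(r+\cJ q_\pi)^2],
\]
where $\phi(z;w,q)=w\,(r+\cJ q)+\nu(q)$. In this section $\eta'_{w,n}$ and $\eta'_{q,n}$ bound the critical radii on both halves.

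\begin{theorem}[First-order efficiency]\label{thm:eff}
Assume (W), (Q) and the recovery condition
\[
\|w-w_\pi\|_2\le C_{\iota,n}\|\cB'w-w\|_2\quad(w\in\W_1),\qquad
\|q-q_\pi\|_2\le C_{\iota,n}\|\cB q-q\|_2\quad(q\in\Q_2).
\]
For $\delta,\delta'\in(0,1)$, with probability at least $1-\delta-7\delta'$,
\[
|\tilde J-J|\le\sqrt{\frac{2\,\EB\log(1/\delta)}n}
+c\,C_{\iota,n}\,C^*_wC^*_q\,\eta_{w,n}(\delta')\,\eta_{q,n}(\delta').
\]
\end{theorem}

Theorem 7.1 of \citet{U21} has these two terms, two further nonnegative remainders, and failure probability $\delta+10\delta'$. It therefore follows from Theorem~\ref{thm:eff}, once its constants are corrected as follows.

\begin{remark}[The printed constants]\label{rem:constants}
We first repair three misprints. The radius and the confidence term are added, not multiplied; $\phi$ needs the factor $1-\gamma$; and $\EB$ needs the factor $\gamma$. Beyond these, our constants differ from the printed ones in three ways.
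\begin{enumerate}
\item[(a)] The confidence term carries the envelope $b(\cU)$ of the critics. This factor is present in the inequality that the original proof invokes for both games \citep[Theorem 14.1]{W19}, but is absorbed there into a constant $c_0$.
\item[(b)] $C^*_w$ contains $K(1+\lambda)$ in place of the printed $1+C_mC_\eta+\lambda$. The last line of the original proof has $\lambda(1+\gamma C_mC_\eta)$, which is at least our $K\lambda$.
\item[(c)] The envelope in the critical inequality is taken to be at least $1$.
\end{enumerate}
Example~\ref{ex:one} shows that the printed Theorems 6.1 and 7.1 are false if either (a) or (b) is omitted. Example~\ref{ex:two} shows that Theorem 6.2 is false without (c). Example~\ref{ex:one} concerns the $w$-game, and we do not claim that (a) is necessary for the $q$-game. Our proof allows (a) to be dropped whenever $\lambda\,b(\cU)\lesssim B$. For the $q$-game this covers the usual choice $\lambda'\lesssim1$, $b(\W_2)\lesssim R_{\max}+C_{\Q_2}$.
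\end{remark}

The textbook Bernstein inequality, which the original proof uses, gives Theorem~\ref{thm:eff} with $\log(2/\delta)$ in the leading term. The only purpose of the following variant is to retain the printed $\log(1/\delta)$ in a two-sided bound.

\begin{lemma}[Two-sided Bernstein inequality]\label{lem:bern}
If $|V-\E V|\le b$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
|(\E_n-\E)V|\le\sqrt{2\operatorname{var}(V)\log(1/\delta)/n}+6b\log(e/\delta)/n .
\]
\end{lemma}

\section{Discussion of Related Work}\label{sec:related}

\paragraph{Minimax estimators.}
The theorems proved here are due to \citet{U21}, whose argument adapts \citet{D20}. The most economical later treatment we know is that of \citet{B23}, who regard the primal and dual equations as one problem; see also \citet{TS26} and \citet{S26}. We borrow this viewpoint. Testing a candidate against its own residual is also an old idea \citep{A08,CJ19}. The later treatments work with population radii and take their uniform deviation bounds from \citet{FS23}. Our main simplification is to remove that dependence, while keeping empirical radii and arbitrary $\lambda$ and $C_\xi$.

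\paragraph{Localization.}
Bounds of the type in Lemma~\ref{lem:local} are classical, and only our proof is new. \citet{BBM05} derive them from Talagrand's inequality and pass to empirical radii by a further argument. The expositions of \citet{W19} and \citet{L26} also rely on Talagrand's inequality. Localization by a negative quadratic term comes from \citet{LRS15}. The closest result to Lemma~\ref{lem:compare} is due to \citet{KRV22}. They bound the Laplace transform of an offset process by symmetrization, contraction and an exponential Efron--Stein inequality, in terms of a population complexity.

\paragraph{Product inequalities.}
The form $\bE e^{F}\,\bE e^{-\Gamma}\le1$ and its proof by induction follow property $(\tau)$ of \citet{M91}, which \citet{S07} developed for suprema of empirical processes. Replacing one coordinate at a time is the method behind the contraction principle \citep{LT91}. Related bounds on exponential moments by Gaussian or Rademacher widths appear in \citet{V96} and \citet{A21}. We have not seen the one-observation comparison of Lemma~\ref{lem:compare} elsewhere.

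\paragraph{Efficiency.}
The efficiency bound and the product form of the bias are from \citet{KU19}, and the cross-fitting argument is standard \citep{C18}. Lemma~\ref{lem:bern} uses the zero-bias coupling of \citet{GR97}, which was applied to tail bounds by \citet{GI14} and \citet{AM22}.

\section{Summary and Future Work}\label{sec:summary}

One comparison inequality gives localization with the empirical radius. Two applications of it give the fast rate for both games, and scalar concentration then gives first-order efficiency. We did not optimize numerical constants. We also leave open the sharp dependence on the critics' envelope when the stabilizer is large.

\begin{thebibliography}{99}\small
\bibitem[Antos et~al.(2008)]{A08} A. Antos, C. Szepesv\'ari and R. Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning} 71.
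\bibitem[Augeri(2021)]{A21} F. Augeri (2021). A transportation approach to the mean-field approximation. \emph{Probab. Theory Related Fields} 180.
\bibitem[Austern and Mackey(2022)]{AM22} M. Austern and L. Mackey (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.
\bibitem[Bartlett et~al.(2005)]{BBM05} P. Bartlett, O. Bousquet and S. Mendelson (2005). Local Rademacher complexities. \emph{Ann. Statist.} 33.
\bibitem[Bennett et~al.(2023)]{B23} A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
\bibitem[Chen and Jiang(2019)]{CJ19} J. Chen and N. Jiang (2019). Information-theoretic considerations in batch reinforcement learning. \emph{ICML}.
\bibitem[Chernozhukov et~al.(2018)]{C18} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
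\bibitem[Dikkala et~al.(2020)]{D20} N. Dikkala, G. Lewis, L. Mackey and V. Syrgkanis (2020). Minimax estimation of conditional moment models. arXiv:2006.07201.
\bibitem[Foster and Syrgkanis(2023)]{FS23} D. Foster and V. Syrgkanis (2023). Orthogonal statistical learning. \emph{Ann. Statist.} 51.
\bibitem[Goldstein and I\c{s}lak(2014)]{GI14} L. Goldstein and \"U. I\c{s}lak (2014). Concentration inequalities via zero bias couplings. \emph{Statist. Probab. Lett.} 86.
\bibitem[Goldstein and Reinert(1997)]{GR97} L. Goldstein and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7.
\bibitem[Kallus and Uehara(2019)]{KU19} N. Kallus and M. Uehara (2019). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850.
\bibitem[Kanade et~al.(2022)]{KRV22} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
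\bibitem[Ledoux and Talagrand(1991)]{LT91} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Liang et~al.(2015)]{LRS15} T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.
\bibitem[Maurey(1991)]{M91} B. Maurey (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1.
\bibitem[Samson(2007)]{S07} P.-M. Samson (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43.
\bibitem[Shen et~al.(2026)]{S26} Z. Shen, N. Kallus, D. Meunier, H. Zenati, A. Gretton and A. Bibaut (2026). Nonparametric instrumental variable analysis without structural equations: debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.
\bibitem[Tan and Syrgkanis(2026)]{TS26} J. Tan and V. Syrgkanis (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.
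\bibitem[Uehara et~al.(2021)]{U21} M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun and T. Xie (2021). Finite sample analysis of minimax offline reinforcement learning: completeness, fast rates and first-order efficiency. arXiv:2102.02981.
\bibitem[van der Laan(2026)]{L26} L. van der Laan (2026). A researcher's guide to empirical risk minimization. arXiv:2602.21501.
\bibitem[Vitale(1996)]{V96} R. Vitale (1996). The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24.
\bibitem[Wainwright(2019)]{W19} M. Wainwright (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.
\end{thebibliography}

\appendix

\section{Examples Concerning the Printed Constants}\label{app:examples}

These examples support Remark~\ref{rem:constants} and are not used in the proofs. Both have a single action.

\begin{example}\label{ex:one}
Fix $k\ge4$ and $m\ge1$, and put $\gamma=1/2$, $\lambda=k^{3/2}$, $\lambda'=1$ and $p=2/(\lambda m)$. State $1$ leads to state $2$, and states $2,3,4$ are absorbing. The reward is a fair sign in state $2$ and zero elsewhere. Let
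\[
d_0=(0,0,1-p,p),\qquad P_S=\big(1-\tfrac2k,\tfrac1k,\tfrac{1-p}k,\tfrac pk\big).
\]
Then $q_\pi=0$, $J=\EB=0$, $w_\pi=k1_{\{3,4\}}$, and we may take $C_m=k$, $C_\eta=1$. With $\bar w=w_\pi+k1_{\{2\}}$, choose $\W_1=\{\pm w_\pi,\pm\bar w\}$, $\Q_2=\W_2=\{0\}$ and
\[
\Q_1=\{\alpha1_{\{2\}}+\beta1_{\{3,4\}}:|\alpha|,|\beta|\le1\}\cup\{\beta1_{\{4\}}:|\beta|\le m\}.
\]
Since $\cT'_\gamma f=-f/2$ whenever $f(1)=0$, all hypotheses hold with $C_\xi=1/k$, $C'_\xi=1$ and $C_{\iota,n}=2$. Let $n\to\infty$, so that the critical radii tend to zero.

With probability $e^{-O(np/k)}$ the sample misses state $4$. Condition on this event, and let $\hat p_1,\hat p_2,\hat p_3$ be the state frequencies. The critic $m1_{\{4\}}$ earns $1/\lambda$ against every candidate. Against $\bar w$, the critics in the first part of $\Q_1$ earn at most
\[
\frac{(k\hat p_2)^2}{4\lambda(\hat p_1+\hat p_2)}+\frac{(1-k\hat p_3)^2}{4\lambda\hat p_3},
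\]
which is below $1/\lambda$ with probability tending to one. So $\bar w$ is a minimizer, on the full sample and on both halves, and its residual has norm $\sqrt k/2$. With this minimizer, $\tilde J=k\E_n[r]$ is $k/n$ times a sum of about $n/k$ fair signs. It exceeds $\sqrt p/2$ with probability $e^{-O(np/k)}$.

Take $\delta=\delta'=e^{-cnp/k}$ with $c$ a large universal constant. The printed Theorems 6.1 and 7.1 bound these two errors by $O(k\sqrt p)$ and $O(\sqrt k\,p)$. Both bounds are too small by a factor of order $(kp)^{-1/2}\asymp k^{1/4}m^{1/2}$. Letting $m\to\infty$ with $k$ fixed shows that (a) cannot be omitted. Letting $k\to\infty$ with $m=1$, where $b(\cJ\Q_1)=1$, shows the same for (b).
\end{example}

\begin{example}\label{ex:two}
Let $\gamma=0$ and $\lambda'=1$, with $d=\lfloor\sqrt n\rfloor$ equally likely states and rewards that are fair signs. Take $\Q_2=\W_2=[-\beta,\beta]^d$ with $\beta=\sqrt{d/n}$, so that (Q) holds with $C'_\xi=1$. Then $\hat q$ is the statewise mean reward clipped to $[-\beta,\beta]$, and its residual has norm of order $\beta$. Both classes of the $q$-game lie in a $d$-dimensional space, so $\cR_n(\eta;\cdot)\le\beta\eta$. If the envelope $\beta<1$ were allowed in the critical inequality, $\beta^2$ would be a critical radius. The printed Theorem 6.2 would then give the false bound $O(\beta^2)$.
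\end{example}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:mdp}]
(i) Jensen's inequality and Assumption~\ref{asm} give $\E[f(s',\pi)^2]\le C_mC_\eta\|f\|_2^2$, so $\|\cJ f\|_2\le K\|f\|_2$. Conditioning does not increase the norm, and an operator has the same norm as its adjoint.

(ii) The first identity is the Bellman equation. The second is the telescoping sum
\[
\E[w_\pi\cJ f]=(1-\gamma)\sum_{t\ge0}\big(\gamma^{t+1}\E_\pi f(s_{t+1},a_{t+1})-\gamma^t\E_\pi f(s_t,a_t)\big)=-\nu(f).
\]

(iii) By (ii), the affine maps $\cB-I$ and $\cB'-I$ vanish at $q_\pi$ and $w_\pi$, respectively.
\end{proof}

\subsection{Proof of Section~\ref{sec:fast}}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Consider either game. Let $\eta'$ be the given bound on its critical radii, and put
\[
b=b(\cU),\quad b'=b(\cH\cU),\quad \ell=\sqrt{\log(6/\delta)/n},\quad \eta=\eta'+b\ell,\quad \Lambda=B+2\lambda b .
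\]

\textbf{First step: deviation of the objective.}
Apply Lemma~\ref{lem:local} twice at level $\delta/2$. On $\cU$, use the nonexpansive family $\psi_u=(\zeta u-\lambda u^2)/\Lambda$ and $\theta=\lambda/(2\Lambda)$. On $\cH\cU$, use $\psi_g=g$ and $\theta=\lambda/(2B^2)$. By \eqref{eq:game} and $\|hu\|_2\le B\|u\|_2$, with probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
\big|L_n(h,u)-\E[hu]+\lambda\|u\|_2^2\big|\le\lambda\|u\|_2^2+\Delta\qquad(h\in\cH,\ u\in\cU),
\end{equation}
where
\[
\Delta\lesssim\frac{\Lambda^2}\lambda\Big(\frac{\eta'^2}{b^2}+\ell^2\Big)
+\Big(\frac{B^2}\lambda+b'\Big)\Big(\frac{\eta'^2}{b'^2}+\ell^2\Big)
\lesssim\Big(1+\lambda+\frac{B^2}\lambda\Big)\eta^2 .
\]
Here we used $1\le b\le\Lambda/\lambda$, $\ 1\le b'\le1+Bb$ and $2B\le\lambda+B^2/\lambda$. (If $\lambda b\lesssim B$, the last bound also holds with $\eta=\eta'+\ell$, as claimed in Remark~\ref{rem:constants}.)

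\textbf{Second step: testing with the witness.}
By \eqref{eq:dev} and the optimality of $\hat h$, every $u\in\cU$ satisfies
\[
\E[\hat hu]-2\lambda\|u\|_2^2-\Delta\le L_n(\hat h,u)\le\sup_{v\in\cU}L_n(0,v)\le\Delta .
\]
Take $u=tu_{\hat h}$ with $1/t=4\lambda\kappa^2+1/C_\xi$. By \eqref{eq:witness}, $\E[\hat hu]-2\lambda\|u\|_2^2\ge\frac t2\|e_{\hat h}\|_2^2$. Hence
\[
\|e_{\hat h}\|_2^2\le\frac{4\Delta}t
\lesssim\Big(1+\lambda+\frac{B^2}\lambda\Big)\Big(\lambda\kappa^2+\frac1{C_\xi}\Big)\eta^2
\lesssim\Big(\kappa(1+\lambda+B)+\frac{B^2}\lambda+\frac1{C_\xi}\Big)^2\eta^2 .
\]
The two columns of the dictionary give the two claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Passing to a subclass only increases the second factor. By monotone convergence in the first factor, we may therefore assume that $\cG$ is finite. Regard $X^i=(X_g(z_i))_g$ and $Y^i=(Y_g(z_i,\epsilon_i))_g$ as vectors in $\mathbb R^{\cG}$. Write $\Phi(A)=\exp(\max_gA_g)$, and let $\Har V=1/\bE[1/V]$ be the harmonic mean. We prove that
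\begin{equation}\label{eq:har}
\bE\,\Phi\Big(A+\sum_{i\le n}X^i\Big)\le\Har\Phi\Big(A+\sum_{i\le n}Y^i\Big)\qquad\text{for every }A\in\mathbb R^{\cG}.
\end{equation}
The lemma is the case $A=0$.

\textbf{First step: one observation.}
Let $f$ maximize $A_g$, and subtract a constant so that $A_g\le A_f=0$ for all $g$. Define
\[
D(z,\epsilon)=\max_g(A_g+Y_g)-Y_f,\qquad \bar D(z)=\tfrac12\big(D(z,1)+D(z,-1)\big).
\]
Then $0\le D\le1/4$. For given $g$ and $z$, let $\epsilon$ be the sign of $g(z)-f(z)$. This gives
\[
2\bar D\ge A_g+|g-f|-|g^2-f^2|\ge A_g+\tfrac12|g-f|,
\qquad\text{that is,}\qquad |g-f|\le4\bar D-2A_g .
\]
Since $4|g^2-f^2|\le\frac1{32}|g-f|$, it follows that
\[
X_g-X_f\le\tfrac1{32}|g-f|+\tfrac1{16}\E|g-f|\le\tfrac18\bar D+\tfrac14\E\bar D-\tfrac3{16}A_g .
\]
As $A_g\le0$, we obtain
\[
\max_g(A_g+X_g)\le X_f+\tfrac18\bar D+\tfrac14\E\bar D,
\qquad\text{while}\qquad \max_g(A_g+Y_g)=Y_f+D .
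\]
If $V+V'\le1$, the inequality $e^x\le1+x+x^2$ gives $\log\bE e^{V+V'}\le\bE[V+V'+2V^2+2V'^2]$. Use this first with $V=(\psi_f-\E\psi_f)/32$, $V'=\bar D/8$, and then with $V=-Y_f$, $V'=-D$:
\begin{align*}
\log\bE\,\Phi(A+X^1)&\le-4\|f\|_2^2+\tfrac38\E\bar D+\tfrac1{512}\|f\|_2^2+\tfrac1{32}\E\bar D^2
\le-\tfrac72\|f\|_2^2+\tfrac12\E\bar D,\\
\log\bE\big[1/\Phi(A+Y^1)\big]&\le\|f\|_2^2-\E\bar D+2\E[f^2+f^4]+2\bE D^2
\le\tfrac72\|f\|_2^2-\tfrac12\E\bar D .
\end{align*}
The right-hand sides sum to zero, which proves \eqref{eq:har} for $n=1$.

\textbf{Second step: induction.}
Subscripts on $\bE$ and $\Har$ will indicate which pairs $(z_i,\epsilon_i)$ are averaged. By Cauchy--Schwarz, $\Har V=\min\{\bE[p^2V]:\bE p=1\}$ for $V>0$. Thus $\Har$ is a minimum of linear functionals, and so $\bE_{<n}\Har_nV\le\Har_n\bE_{<n}V$. Put $S=\sum_{i<n}X^i$ and $S'=\sum_{i<n}Y^i$. The case $n=1$, this interchange, and the induction hypothesis give, in turn,
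\begin{align*}
\bE_{<n}\bE_n\Phi(A+S+X^n)&\le\bE_{<n}\Har_n\Phi(A+S+Y^n)\\
&\le\Har_n\bE_{<n}\Phi(A+Y^n+S)\le\Har_n\Har_{<n}\Phi(A+Y^n+S').
\end{align*}
Since $\Har_n\Har_{<n}=\Har$, this is \eqref{eq:har}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $\theta_0=\min\{\theta,1/(2b)\}$, $\tau=\theta_0/128$ and $\rho=\eta/b$. Since $\tau b\le2^{-8}$, Lemma~\ref{lem:compare} applies to the functions $\tau g$ and $\tau\psi_g$. It gives $\bE e^F\,\bE e^{-\Gamma}\le1$, where
\[
F=\frac{n\theta_0}{2^{12}}\sup_g\big\{(\E_n-\E)\psi_g-\theta_0\|g\|_2^2\big\},\qquad
\Gamma=n\sup_g\big\{\tau\E_n[\epsilon g]-\tau^2\|g\|_{2,n}^2\big\}.
\]
Fix the sample. The supremum defining $\cR_n(\eta;\cG)$ is nonnegative because $0\in\cG$. By Markov's inequality, it is at most $2\rho\eta$ for at least half of the sign patterns. For these patterns, scaling $g$ into the empirical ball of radius $\eta$ gives $\E_n[\epsilon g]\le2\rho\max\{\eta,\|g\|_{2,n}\}$ for all $g\in\cG$. Since $2\tau\eta\le\rho$ and $2\rho x-x^2\le\rho^2$, they satisfy $\Gamma\le n\rho^2$.

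Thus $\bE e^{-n\rho^2}\le2\,\bE e^{-\Gamma}$, and Cauchy--Schwarz yields
\[
\bE e^{(F-n\rho^2)/2}\le\big(\bE e^F\,\bE e^{-n\rho^2}\big)^{1/2}\le\sqrt2 .
\]
By Markov's inequality, $F\le n\rho^2+2\log(3/\delta)$ with probability at least $1-\delta/2$. Repeat the argument with $-\psi_g$, and use $\theta_0\le\theta$ and $1/\theta_0\le2(1/\theta+b)$.
\end{proof}

\subsection{Proof of Section~\ref{sec:eff}}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
\textbf{Preliminary.}
We may assume that $\delta+7\delta'<1$. Write
\[
\zeta=r+\cJ q_\pi,\qquad M=R_{\max}+C_{\Q_2},\qquad \ell=\sqrt{\log(6/\delta')/n},
\]
and put $\varepsilon_w=C^*_w\eta_{w,n}(\delta')$, $\varepsilon_q=C^*_q\eta_{q,n}(\delta')$ and $\varepsilon=C_{\iota,n}\varepsilon_w\varepsilon_q$. The recovery condition at $-w_\pi\in\W_1$, together with Lemma~\ref{lem:mdp} and $w_\pi\neq0$, shows that $KC_{\iota,n}\ge1$. The definitions therefore give
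\begin{equation}\label{eq:absorb}
KC_{\W_1}\ell\le\varepsilon_w,\qquad M\ell\le\varepsilon_q,\qquad C_{\W_1}M\ell^2\le\varepsilon .
\end{equation}
Let $(\hat w,\hat q)$ be the estimators from either half. By Theorem~\ref{thm:fast} and recovery, outside an event of probability $4\delta'$, both halves satisfy
\[
\|\hat w-w_\pi\|_2\lesssim C_{\iota,n}\varepsilon_w,\qquad
\|\hat q-q_\pi\|_2\lesssim C_{\iota,n}\varepsilon_q,\qquad
\|\cB\hat q-\hat q\|_2\lesssim\varepsilon_q .
\]
Put $V=(\hat w-w_\pi)\zeta+\hat w\,\cJ(\hat q-q_\pi)$, and let $\E$ average over a fresh observation. Lemma~\ref{lem:mdp} gives $\E V=\langle\hat w,\cB\hat q-\hat q\rangle$ and $\nu(\hat q)-J=-\langle w_\pi,\cB\hat q-\hat q\rangle$. Hence
\begin{equation}\label{eq:decomp}
\phi(z;\hat w,\hat q)-J=w_\pi\zeta+(V-\E V)+\langle\hat w-w_\pi,\cB\hat q-\hat q\rangle .
\end{equation}

\textbf{The three terms.}
The last term is $O(\varepsilon)$ by Cauchy--Schwarz. For the middle term, we have $|V|\lesssim C_{\W_1}M$ and $\|V\|_2\lesssim C_{\iota,n}(M\varepsilon_w+KC_{\W_1}\varepsilon_q)$. Condition on the training half. By Lemma~\ref{lem:bern} and \eqref{eq:absorb}, with probability at least $1-\delta'$ the average of $V-\E V$ over the other half is
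\[
O\big(\|V\|_2\,\ell+C_{\W_1}M\ell^2\big)=O(\varepsilon).
\]
The first term is the same function on both halves, with mean zero and variance $\EB$. Lemma~\ref{lem:bern} at level $\delta+\delta'$ and \eqref{eq:absorb} give
\[
|\E_n[w_\pi\zeta]|\le\sqrt{2\,\EB\log(1/\delta)/n}+O(\varepsilon).
\]

\textbf{Combining the terms.}
Average \eqref{eq:decomp} over the sample. All implied constants are universal, and the failure probabilities sum to $4\delta'+2\delta'+(\delta+\delta')=\delta+7\delta'$.
\end{proof}

\subsection{Proof of the auxiliary scalar inequality}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
Let $S=n(\E_n-\E)V$, $v=\operatorname{var}(S)$, $a=2b$ and $L=\log(1/\delta)$. We may assume that $v>0$. We use the following case of \citet[Lemma 2.1]{GR97}: a sum $S$ of independent centered variables bounded by $b$ can be coupled to a variable $S^*$ with density $x\mapsto\bE[S1_{\{S>x\}}]/v$ so that $|S^*-S|\le2b$.

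Let $T(x)=\Pr(|S^*|>x)$. Since $\bE S=0$, for almost every $x\ge0$,
\[
-vT'(x)=\bE[S1_{\{S>x\}}]-\bE[S1_{\{S\le-x\}}]\ge x\Pr(|S|>x)\ge xT(x+a).
\]
The function $G(x)=vT(x)+\int_x^{x+a}(y-a)_+T(y)\,dy$ therefore satisfies
\[
G(0)=v,\qquad vT(x)\le G(x)\le(v+ax)T(x),\qquad G'(x)\le-(x-a)_+T(x)\le-\frac{(x-a)_+}{v+ax}\,G(x).
\]
Integrating, we get for $x\ge a$
\[
\Pr(|S|>x+a)\le T(x)\le\exp\Big(-\frac{(x-a)^2}{2(v+ax)}\Big).
\]
The right-hand side is at most $\delta$ once $x-a\ge\sqrt{2L(v+a^2)}+2aL$. This holds for $x+a=\sqrt{2vL}+3a(1+L)$, and dividing by $n$ proves the lemma.
\end{proof}

\end{document}
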